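# Moderate Deviations and a Sharp Normality Criterion for the Posterior Bayes Factor Test of Two High Dimensional Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang and Xu showed that the logarithm of the posterior Bayes factor for two normal means with a common covariance matrix is asymptotically normal. They required the dimension to be proportional to the sample size $n$, no eigenvalue to dominate, and the scale parameter of the inverse Wishart prior to vanish rapidly. We allow every dimension, every positive definite covariance matrix and every nonrandom scale parameter. We keep one condition on the degrees of freedom of the prior, which holds whenever they are $O(n)$. For a recalibrated statistic, we prove a finite-sample Cramér-type theorem: the normal approximation to its null tail at $x$ has relative error at most $C\{(1+x)^3\eta+(1+x)^2/n\}$ for $0\le x\le c\min(\eta^{-1/3},n^{1/2})$, where $\eta$ is an explicit spectral quantity. Examples show that the order $\eta$ and both limits on the range cannot be improved in general. When $\eta\to0$, we obtain the asymptotic power uniformly over all mean differences. We also give a necessary and sufficient condition for the original statistic of Jiang and Xu to be asymptotically standard normal under the null hypothesis.

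**Keywords:** high dimension; mean test; posterior Bayes factor; moderate deviations; Berry–Esseen bound

**MSC:** 62H15; 60F10

## 1. Introduction

The likelihood ratio for comparing two normal mean vectors does not exist when the dimension $p$ exceeds the total sample size $n$. Its chi-square approximation fails much earlier, as soon as $p$ is no longer $o(n^{2/3})$ [1]. The posterior Bayes factor of Aitkin [2] replaces each maximized likelihood by its posterior mean, and with an inverse Wishart prior it is available in any dimension. To use it as a test statistic, one must know for which priors it can be calibrated, and how accurately.

Jiang and Xu [3] took the prior scale matrix $k^{-1}\mathrm I_p$, with degrees of freedom governed by a number $m$. They proved asymptotic normality under the null hypothesis and under local alternatives when

$$
\frac pn\to c\in(0,\infty),\qquad m=O(n),\qquad \frac{\lambda_1(\Sigma)}{\sqrt{\operatorname{tr}\Sigma^2}}\to0,\qquad k=\frac{\varepsilon_n}{np\,\lambda_1(S)},\quad \varepsilon_n\to0, \tag{1}
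$$

and the two sample sizes are comparable. Here $S$ is the pooled sum of squares matrix and $\lambda_1$ denotes the largest eigenvalue. For such a small $k$, their statistic is asymptotically equivalent to that of Bai and Saranadasa [4].

Among statistics based on the Euclidean norm, the restriction on $p/n$ is removed in [5], and arbitrary covariance matrices are treated by randomization in [6] and by random rotations in [7]. The latter calibration is exact for normal data, but it is carried out by simulation. A Bayes factor computed from random projections is studied in [8]. The closest relative of the posterior Bayes factor with a non-negligible $k$ is the regularized Hotelling statistic [9,10]. Its normal limit is proved in [10] when $p/n$ converges, the spectrum of $\Sigma$ is bounded and convergent, and the ridge parameter stays in a compact subset of $(0,\infty)$. A version for elliptical data with a few very large eigenvalues is given in [11]. For the underlying resolvents, dimension-free approximations are developed in [12,13], and quantitative two-resolvent approximations for proportional dimension in [14].

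These results do not control the relative error of a small $p$-value computed from the normal law, which is what matters when many hypotheses are tested. For Hotelling's statistic, Cramér-type theorems provide such control in fixed dimension [15,16]. We know of no such theorem for the regularized Hotelling statistic or the posterior Bayes factor in high dimension.

We consider normal samples with a common covariance matrix and a nonrandom $k$. The conditions in (1) are replaced by the single condition (5) below, which is weaker than $m=O(n)$. There are three main results.

1. A recalibrated statistic satisfies a Cramér-type theorem and a Berry–Esseen bound, with constants free of $n$, $p$, $\Sigma$ and $k$ (Theorem 1). The log-transformed regularized Hotelling statistic is a special case, and the Bai–Saranadasa statistic is a limiting case.
2. When the error in that bound tends to zero, an explicit power formula holds uniformly over all mean differences (Theorem 2).
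3. Under the null hypothesis, the original statistic of [3] is asymptotically standard normal if and only if two explicit ratios tend to zero (Theorem 3). For $\Sigma=\mathrm I_p$ and $p\asymp n$, the criterion is $k=o(n^{-3/2})$, whereas (1) has $k=o_P(n^{-3})$.

Section 2 constructs the test and states the theorems. Section 3 gives examples, including those that establish sharpness. Section 4 concludes, and the proofs are in Appendix A.

## 2. Tests Based on Posterior Bayes Factor

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, where $\Sigma$ is positive definite and $n=n_1+n_2\ge4$. We test $H_0:\delta=0$, where $\delta=\mu_1-\mu_2$. Put

$$
\nu=n-2,\qquad S_n=S/\nu,\qquad z=\sqrt{\tfrac{n_1n_2}{n}}(\bar X-\bar Y),\qquad \theta=\sqrt{\tfrac{n_1n_2}{n}}\,\delta,\qquad \vartheta=\Sigma^{-1/2}\theta .
$$

Then $z=\Sigma^{1/2}(\xi+\vartheta)$, where $\xi$ is standard normal and independent of $S$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the operator norm, the Frobenius norm and the trace inner product. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\bar\Phi=1-\Phi$.

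Take flat priors for the means. For $\Sigma$, take inverse Wishart priors with scale matrix $k^{-1}\mathrm I_p$ and with $m+1$ and $m+2$ degrees of freedom under the null and alternative hypotheses. By Equation (7) of [3], the posterior Bayes factor PB satisfies

$$
L:=2\ln\mathrm{PB}+p\ln2=\sum_{i=1}^2b_i\ln(1+A_i),\qquad A_i=z^T(k_i^{-1}\mathrm I_p+S)^{-1}z, \tag{2}
$$

where $k_1=2k$, $k_2=k$, $b_1=m+2n$ and $b_2=-(m+n)$. The covariance priors are proper if $m>p-2$. We take (2) as the definition of $L$ for all nonrandom $k>0$ and $m\ge-n$. For $m=-n$, $L$ is an increasing function of the regularized Hotelling statistic.

The effect of the prior is described by the usual Marchenko–Pastur fixed-point equation. Let $\rho_i\in(0,\nu)$ be the unique solution of

$$
\rho_i+\operatorname{tr}H_i=\nu,\qquad H_i=k_i\rho_i\Sigma(\mathrm I_p+k_i\rho_i\Sigma)^{-1}. \tag{3}
$$

With $d_l=\operatorname{tr}H_2^l$, define

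$$
D=\nu-d_2,\qquad \sigma^2=\frac{d_2}{\nu D},\qquad \eta=\frac{d_3}{d_2^{3/2}}\sqrt{\frac\nu D},\qquad
v^2=2\sum_{i,i'}b_ib_{i'}\Big(\frac1{\nu-\operatorname{tr}H_iH_{i'}}-\frac1\nu\Big). \tag{4}
$$

Throughout, we assume that for a fixed $\kappa\in(0,1]$,

$$
(m+n)H_2\le(1-\kappa)(m+2n)H_1 \tag{5}
$$

in the positive semidefinite order. This prevents the two terms of (2) from cancelling. The positive constants $c$ and $C$ depend only on $\kappa$ and may change from line to line.

**Lemma 1.**

1. *Condition (5) holds for all $p$, $\Sigma$ and $k$ if $m+2n\le n/\kappa$. It also holds for all $m\ge-n$ if $k\{\nu\lambda_1(\Sigma)+\operatorname{tr}\Sigma\}\le K$, with $\kappa$ depending only on $K$.*
2. *We have $1/D=1/\nu+\sigma^2$ and $\sigma^2\le\eta^2\le\min(1+d_2/D,\ 1/d_2+1/D)$. Under (5), $cb_1\sigma\le v\le Cb_1\sigma$.*

To find the right centering and scaling, put

$$
M_i=\Sigma^{1/2}(k_i^{-1}\mathrm I_p+S)^{-1}\Sigma^{1/2},\quad a_i=1+\operatorname{tr}M_i,\quad N_i=M_i/a_i,\quad U_i=\xi^TN_i\xi-\operatorname{tr}N_i .
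$$

Then

$$
L=L_0+\sum_ib_i\ln\big(1+U_i+2\xi^TN_i\vartheta+\vartheta^TN_i\vartheta\big),\qquad L_0=\sum_ib_i\ln a_i. \tag{6}
$$

Thus each logarithm is expanded around the conditional mean of its argument under $H_0$, and $A_i$ need not be small. The leading term $\sum_ib_iU_i$ has conditional variance $s^2=2\|\sum_ib_iN_i\|_F^2$ given $S$.

Both $L_0$ and $s$ depend on $\Sigma$. Let $\ell_1,\dots,\ell_\nu$ be the nonzero eigenvalues of $S$, padded with zeros if necessary, and let $r_i=\sum_{j=1}^\nu(1+k_i\ell_j)^{-1}$. We use

$$
\hat L_0=\sum_ib_i\ln\frac\nu{r_i},\qquad
\hat v^2=2\sum_{j=1}^\nu\Big[\sum_ib_i\Big\{\frac1{r_i(1+k_i\ell_j)}-\frac1\nu\Big\}\Big]^2,\qquad
T=\frac{L-\hat L_0}{\hat v}, \tag{7}
$$

with $T=0$ if $\hat v=0$. For a single ridge parameter, these are the estimators of [9,10] transferred to the logarithmic scale. The next lemma bounds their errors for any spectrum.

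**Lemma 2.** *Assume (5) and put $\tau=\eta^{1/3}+D^{-1/2}$. If $D\ge C$ and $2\le q\le cD$, then*

$$
\Big\|\frac{\hat L_0-L_0}v\Big\|_q+\Big\|\frac{s^2}{v^2}-1\Big\|_q\le C\sqrt{\frac qD},\qquad
\Big\|\frac{\hat v^2-s^2}{v^2}\Big\|_q\le C\tau\sqrt{\frac qD},
$$

$$
|\mathrm E(\hat L_0-L_0)|\le C\sigma v,\qquad |\mathrm E(\hat v^2-s^2)|\le Cv^2/D .
$$

**Theorem 1.** *Assume (5) and $H_0$.*

1. *For all $0\le x\le c\min(\eta^{-1/3},n^{1/2})$ and either sign,*

$$
\left|\frac{\Pr(\pm T>x)}{\bar\Phi(x)}-1\right|\le C\Big\{(1+x)^3\eta+\frac{(1+x)^2}n\Big\}. \tag{8}
$$

*Moreover,*

$$
\sup_x|\Pr(T\le x)-\Phi(x)|\le C(\eta+n^{-1}). \tag{9}
$$

2. *Along any sequence with $D\to\infty$, $T$ has a normal limit if and only if $\eta\to0$. The limit is then $N(0,1)$.*

By Lemma 1, $D\to\infty$ is automatic when $n\to\infty$ and $\eta\to0$. Also, (3) gives $D\ge\max\{\nu-p,\ \nu/(1+k\operatorname{tr}\Sigma)\}$ for every $\Sigma$.

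The test rejects $H_0$ when $T>z_{1-\alpha}$, the $1-\alpha$ quantile of $N(0,1)$. Its power can be found without a local alternative condition.

**Theorem 2.** *Assume (5), $n\to\infty$ and $\eta\to0$. For fixed $\alpha\in(0,1)$,*

$$
\sup_{\delta\in\mathbb R^p}\big|\Pr(T>z_{1-\alpha})-\Phi(\Delta-z_{1-\alpha})\big|\to0,\qquad \Delta=\frac{\vartheta^T(b_1H_1+b_2H_2)\vartheta}{\nu v}.
$$

We now return to the statistics of [3]. With $B=\sum_ib_i(k_i^{-1}\mathrm I_p+S)^{-1}$, they are

$$
T_0=\frac{L-\operatorname{tr}(BS_n)}{\sqrt{2\operatorname{tr}(B\Sigma)^2}},\qquad
T_{\mathrm{PB}}=\frac{L-\operatorname{tr}(BS_n)}{\sqrt{2[\operatorname{tr}(BS_n)^2-\nu^{-1}\{\operatorname{tr}(BS_n)\}^2]}} .
$$

Their range of validity is determined by the explicit matrix $\bar H=\nu k\Sigma(\mathrm I_p+\nu k\Sigma)^{-1}$.

**Theorem 3.** *Assume (5) and $n\to\infty$.*

1. *Under $H_0$, $T_0\xrightarrow{d}N(0,1)$ if and only if*

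$$
\frac{\lambda_1(\bar H)}{\sqrt{\operatorname{tr}\bar H^2}}\to0\qquad\text{and}\qquad\frac{(\operatorname{tr}\bar H)^2}{n\sqrt{\operatorname{tr}\bar H^2}}\to0. \tag{10}
$$

*The same equivalence holds for $T_{\mathrm{PB}}$.*

2. *If (10) holds and*

$$
\vartheta^T\bar H^2\vartheta=o(\operatorname{tr}\bar H^2),\qquad(\vartheta^T\bar H\vartheta)^2=o\big(n\sqrt{\operatorname{tr}\bar H^2}\big), \tag{11}
$$

*then $T_0-\theta^TB\theta/\sqrt{2\operatorname{tr}(B\Sigma)^2}\xrightarrow{d}N(0,1)$.*

**Remark 1.** Theorem 1 of [3] is the limiting case $k\to0$ of Theorem 3. If $k$ vanishes fast enough, (10) and (11) reduce to $\lambda_1(\Sigma)=o(\|\Sigma\|_F)$ and $\theta^T\Sigma\theta=o(\operatorname{tr}\Sigma^2)$, which are conditions (13) and (14) there.

The random $k$ in (1) leads to the same limit. We read condition (15) of [3] as $\delta^T\delta=O(\|\Sigma\|_F)$, the form used in their proof. Then $\|z\|^2+\|\theta\|^2+\operatorname{tr}S_n=O_P(n\|\Sigma\|_F)$ and $1/\lambda_1(S)\le1/\operatorname{tr}S_n=O_P(1/\|\Sigma\|_F)$. In addition,

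$$
\Big\|\frac B{k(m+3n)}-\mathrm I_p\Big\|\le\frac{C\varepsilon_n}{np},\qquad\frac{|L-z^TBz|}{k(m+3n)}\le Ck\|z\|^4=O_P(\varepsilon_n\|\Sigma\|_F).
$$

Hence the statistic in part 2 differs by $o_P(1)$ from its limit as $k\to0$.

## 3. Examples

**Size of $\eta$.** Suppose that $p\asymp n$ and $k\asymp1/n$, that the eigenvalues of $\Sigma$ are bounded away from zero, and that all but at most $\nu/2$ of them are bounded above. Then (3) gives $\rho_2\asymp n$ and $\eta\asymp n^{-1/2}$, however large the remaining eigenvalues are. Under (5), the normal tail is therefore relatively accurate for $x=o(n^{1/6})$.

If $\Sigma=\mathrm I_p$, then $d_2\le\min(p,\nu^2/p)$, so $\eta^2\le1/p+1/|p-\nu|$ for every $k$. In particular, (9) is faster than $n^{-1/2}$ when $p/n\to\infty$.

**The Bai–Saranadasa limit.** As $k\to0$ with the other parameters fixed,

$$
T\to\frac{\|z\|^2-\operatorname{tr}S_n}{\sqrt{2\{\operatorname{tr}S_n^2-\nu^{-1}(\operatorname{tr}S_n)^2\}}},\qquad\eta\to\frac{\operatorname{tr}\Sigma^3}{(\operatorname{tr}\Sigma^2)^{3/2}}. \tag{12}
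$$

Thus (8) and (9) hold, with absolute constants, for this limit. It is the statistic of [4] up to a factor $1+O(n^{-2})$.

**The criterion (10).** For $\Sigma=\mathrm I_p$, it reads $p\to\infty$ and $p^{3/2}\min(k,1/n)\to0$. When $p\asymp n$, this is $k=o(n^{-3/2})$. When $nk$ is bounded below, the second requirement is $p=o(n^{2/3})$, the threshold of [1] for the likelihood ratio.

**Power.** The larger range of priors makes the known benefit of ridge regularization available. Let $p=2n$ and $m=2p$. Let $\Sigma$ have $\lfloor\sqrt n\rfloor$ eigenvalues equal to $\sqrt n$ and the others equal to one. Take $\theta$ in the eigenspace of the eigenvalue one, with $\|\theta\|^2=n^{5/8}$. For the test of [3], the signal-to-noise ratio is of order $\|\theta\|^2/\|\Sigma\|_F\asymp n^{-1/8}$, so its power tends to $\alpha$. For $T$ with $k=1/n$, we have $\eta\asymp n^{-1/2}$ and $\Delta\asymp n^{1/8}$, so its power tends to one.

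**Sharpness.** Two exactly solvable limits show that the order $\eta$ in (9), and both limits on $x$ in (8), cannot be improved in general.

**Proposition 1.** *Let $\Sigma=\mathrm I_p$ and $m=0$, assume $H_0$, and fix $c'>0$.*

1. *Let $p$ be even, $p\to\infty$ and $\nu-p\to\infty$. If $k$ grows fast enough, then $\eta^2\sim1/p+1/(\nu-p)$ and the left side of (9) is eventually at least $c\eta$. Moreover, $\liminf\Pr(T>x)/\bar\Phi(x)>1$ at $x=c'\eta^{-1/3}$.*
2. *There are sequences $p$ and $k$ such that $\eta=o(n^{-3/2})$ and $\liminf\Pr(T>x)/\bar\Phi(x)>1$ at $x=c'n^{1/2}$.*

## 4. Conclusions

Under (5), the calibration of Jiang and Xu is asymptotically valid exactly when (10) holds. The statistic (7) removes the bias behind the second requirement in (10). Its normal approximation has a relative error bound that is uniform in the dimension, the covariance matrix and the prior scale.

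The results are for normal data with a common covariance matrix and, apart from Remark 1, a nonrandom $k$. We have not removed (5), and Theorem 1 gives no useful approximation when $D$ stays bounded. We do not claim that the term $n^{-1}$ in (9) is optimal. Since $\eta\ge p^{-1/2}$, it can dominate only when $p>n^2$.

## Appendix A. Proof

By orthogonal invariance, take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with decreasing entries. Write $S=\Sigma^{1/2}Z^TZ\Sigma^{1/2}$, where $Z$ is a $\nu\times p$ standard Gaussian matrix. For one scale $t$, usually $k_1$ or $k_2$, we drop the index $i$ and put

$$
\Gamma=(t\Sigma)^{-1}=\operatorname{diag}(g_j),\quad M=(Z^TZ+\Gamma)^{-1},\quad F=ZM,\quad R=\mathrm I-ZMZ^T=(\mathrm I+Z\Gamma^{-1}Z^T)^{-1}.
$$

Then $r=\operatorname{tr}R$, $a=1+\operatorname{tr}M$ and $F\Gamma=RZ$. The matrix $H$ has diagonal entries $h_j=\rho/(g_j+\rho)$. The columns of $Z$ and $F$ are denoted by $Z_j$ and $F_j$.

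**Proof of Lemma 1.** Let $\Psi(y)=y+\sum_jy/(g_j+y)$, so that $\Psi(\rho)=\nu$. At the scale $t$, we have $D=\rho+\sum_jh_j(1-h_j)$ and

$$
\Psi(y\rho)-\nu=(y-1)\Big\{\rho+\sum_j\frac{h_j(1-h_j)}{1-h_j+yh_j}\Big\}.
$$

Each denominator lies between $1$ and $y$. Hence

$$
D(1-1/y)\le\Psi(y\rho)-\nu\le D(y-1),\qquad y>0. \tag{A1}
$$

By (3), $\rho$ decreases and $t\rho$ increases with $t$. Thus $u=2\rho_1/\rho_2\in[1,2]$, and an entry $h$ of $H_2$ corresponds to the entry $uh/\{1+(u-1)h\}$ of $H_1$. In particular, $H_2\le H_1\le uH_2$, which proves the first assertion.

For the second, $\rho_2(1-u/2)=\operatorname{tr}(H_1-H_2)\le(u-1)K\rho_2$, so $u-1\ge1/(2K+1)$. Also, $1-h\ge1/(K+1)$. The ratio of corresponding entries of $H_2$ and $H_1$ is $1-(u-1)(1-h)/u$, which is therefore bounded away from one.

The identity for $1/D$ is immediate. The bounds on $\eta$ follow from $d_2^2\le d_1d_3\le\nu d_3$ and $d_3\le\min(d_2^{3/2},d_2)$. Finally, expansion in a geometric series gives

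$$
v^2=2\sum_{l\ge1}\nu^{-l-1}\|b_1H_1^{\otimes l}+b_2H_2^{\otimes l}\|_F^2 .
$$

By (5), the diagonal matrix inside the norm lies between $\kappa b_1H_1^{\otimes l}$ and $b_1H_1^{\otimes l}$. The quantities $\rho$, $h_j$, $1-h_j$ and $D$ are comparable at the two scales, so $v\asymp b_1\sigma$. □

Until the end of the proof of Lemma 2, $D$ exceeds a large constant. By (A1), changing the number of rows of $Z$ by at most $D/2$ changes $\rho$ by a factor of at most two. Hence $h_j$, $D$, $\sigma$ and $\eta$ change by bounded factors, as they do between the two scales. Likewise, deleting one column changes $\rho$, $D$ and the remaining $h_j$ by bounded factors.

Put $\epsilon=\sqrt{q/D}$. We write $X\prec y$ if $\|X\|_q\le Cy$ for all $2\le q\le cD$, where $y$ may involve $\epsilon$. Such bounds can be summed by Minkowski's inequality, and multiplied a bounded number of times by Hölder's inequality.

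We use two standard Gaussian inequalities [17]. If $g$ is a standard normal vector and $G$ is a standard Gaussian matrix with at most $l$ rows, then

$$
\|g^TQg-\operatorname{tr}Q\|_q\le C(\sqrt q\|Q\|_F+q\|Q\|),\qquad\big\|\|GQ\|\big\|_q\le C\{\|Q\|_F+\sqrt{l+q}\,\|Q\|\}. \tag{A2}
$$

We also use Theorems 10.5 and 10.8 of [18], with target rank and oversampling both equal to $l\ge4$. Let $Q\ge0$, let $G$ be standard Gaussian with $2l$ columns, and put $Q^G=Q-QG(G^TQG)^+G^TQ$. Applied to $Q^{1/2}$, those theorems give, for $y,u\ge1$,

$$
\mathrm E(\operatorname{tr}Q^G)^{1/2}\le2\Big\{\sum_{j>l}\lambda_j(Q)\Big\}^{1/2},\qquad
\Pr\Big\{\|Q^G\|>Cy^2\Big(1+\frac{u^2}l\Big)\frac{\operatorname{tr}Q}l\Big\}\le C(y^{-l}+e^{-u^2/2}). \tag{A3}
$$

Consequently, for $q\le l/6$ and $Q>0$,

$$
\big\|\|Q^G\|\big\|_q\le\frac{C\operatorname{tr}Q}l,\qquad\big\|\|(Q^{-1}+GG^T)^{-1}\|\big\|_q\le\frac{C(1+\operatorname{tr}Q)}l. \tag{A4}
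$$

The first bound follows by taking $u^2=2l\ln y$ for $y\ge2$ and integrating. For the second, apply the first to $Q\oplus J^{-1}\mathrm I_J$, let $J\to\infty$ in the upper left block, and use Fatou's lemma.

Our other tool is Gaussian integration by parts. Its use for resolvents is classical [19], and the way we derive moment bounds from it follows the idea of [20]; see also [21]. For a $\nu\times p$ matrix function $V$ of $Z$, let $\mathcal S(V)=\langle Z,V\rangle-\operatorname{div}V$. Then

$$
\mathrm E\{\phi\,\mathcal S(V)\}=\mathrm E\langle\nabla\phi,V\rangle. \tag{A5}
$$

All functions used below, and their derivatives, grow at most polynomially in $Z$. Direct differentiation gives

$$
dM=-M\,dZ^TF-F^TdZ\,M,\quad dR=-R\,dZ\,F^T-F\,dZ^TR,\quad dF=R\,dZ\,M-F\,dZ^TF. \tag{A6}
$$

A term $P\,dZ\,Q$ in $dV$ contributes $\operatorname{tr}P\operatorname{tr}Q$ to the divergence, and a term $P\,dZ^TQ$ contributes $\langle P,Q\rangle$.

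**Lemma A1.** *We have $r\prec\rho$, $1/r\prec1/\rho$ and $r-\rho\prec\epsilon\rho$.*

**Proof.** Take $V=F\operatorname{diag}(\phi_j(r))$, where $\phi_j(r)=\phi(r)g_j/(g_j+r)$. By (A6),

$$
\mathcal S(V)=\sum_j\phi_j\{1-(g_j+r)M_{jj}\}+\sum_j\{\phi_j\|F_j\|^2+2\phi_j'F_j^TRF_j\}.
$$

Since $\operatorname{tr}\Gamma M=p-\nu+r$, the first sum equals $\phi(r)\{\nu-\Psi(r)\}$. In the second, use $|\phi_j|\le g_j|\phi|/r$, $|\phi_j'|\le g_j(r|\phi'|+|\phi|)/r^2$ and $F\Gamma F^T=R-R^2\le R$. Since $\mathrm E\mathcal S(V)=0$,

$$
\big|\mathrm E[\phi(r)\{\Psi(r)-\nu\}]\big|\le\mathrm E\{3|\phi(r)|+2r|\phi'(r)|\}. \tag{A7}
$$

Let $w=(r/\rho)^{\pm1}$ and $\phi=w^q$. By (A1) and (A7), $D(\mathrm Ew^q-\mathrm Ew^{q-1})\le(3+2q)\mathrm Ew^q$. Hence $\|w\|_q\le2$ when $3+2q\le D/2$.

Next let $u=(r-\rho)/(r+\rho)$ and $\phi=u^{q-1}$, with $q$ even. We have $u\{\Psi(r)-\nu\}\ge Du^2$, $|u|\le1$ and $r|u'|\le1/2$. Therefore $D\,\mathrm Eu^q\le(q+2)\mathrm Eu^{q-2}$, so $u\prec\epsilon$. □

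**Lemma A2.** *Let $\omega=\min(1/D,\tau\sigma)$. Then*

1. $\|R\|\prec\rho/D$;
2. $\rho M_{jj}-h_j\prec\epsilon h_j$, $\ \|F_j\|\prec h_j/\sqrt D$, *and* $r-\rho\prec\epsilon d_1$;
3. $a-\nu/\rho\prec\epsilon d_1/\rho$ *and* $1/a\prec\rho/\nu$;
4. $\|F\|_F\prec\sqrt\nu\sigma$, $\ \|M\|_F\prec\nu\sigma/\rho$, *and* $\operatorname{tr}M^3\prec\eta(\nu\sigma/\rho)^3$;
5. $\|M\|\prec\nu\omega/\rho$ *and* $\|F\|\prec\sqrt\nu\omega$.

**Proof.** Put $l=\lfloor D/4\rfloor$.

*Part 1.* Let $R_+$ be formed with $2l$ additional rows. Then $R$ is a Schur complement in $R_+$. The law of $R_+$ is invariant under orthogonal conjugation, so the eigenvalues of $R$ have the same joint law as the nonzero eigenvalues of $R_+^G$, with $G$ independent. Now use (A4) and Lemma A1.

*Part 2.* By the same argument, $\operatorname{tr}R^G$ has the law of $r$ computed from $\nu-2l$ rows. Jensen's inequality, (A3) and Lemma A1 then give $\{\sum_{j>l}\lambda_j(R)\}^{-1}\prec1/\rho$.

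For an independent standard normal $g$, grouping the eigenvalues gives $g^TRg\ge\sum_{1\le b\le\nu/l}\lambda_{bl}(R)\chi^2_{l,b}$, where the $\chi^2_{l,b}$ are chi-square variables independent of $R$. Also, $l\sum_b\lambda_{bl}(R)\ge\sum_{j>l}\lambda_j(R)$ and $l/\chi_l^2\prec1$. By convexity of $y^{-q}$,

$$
1/(g^TRg)\prec1/\rho. \tag{A8}
$$

Let the superscript $(j)$ denote deletion of column $j$, and put $y_j=Z_j^TR^{(j)}Z_j$. Block inversion gives

$$
M_{jj}=\frac1{g_j+y_j},\qquad F_j=M_{jj}R^{(j)}Z_j,\qquad M_{jj'}=-M_{jj}Z_j^TF^{(j)}_{j'}\quad(j'\ne j). \tag{A9}
$$

The matrix $R^{(j)}-R$ has rank one and norm at most $\|R^{(j)}\|\prec\rho/D$. Hence (A2), (A8) and Lemma A1 give $y_j-\rho\prec\epsilon\rho$ and $1/y_j\prec1/\rho$. It follows that

$$
\rho M_{jj}\le h_j\max(1,\rho/y_j)\prec h_j,\qquad\rho M_{jj}-h_j=h_jM_{jj}(\rho-y_j)\prec\epsilon h_j .
$$

The other two claims follow from $\|F_j\|^2\le M_{jj}^2\|R^{(j)}\|y_j$ and $\rho-r=\sum_j(y_jM_{jj}-h_j)$.

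*Part 3.* The first claim follows by summation. For the second, $\rho M_{jj}\ge h_j/\max(1,y_j/\rho)$ and $\rho+\sum_jh_j=\nu$. By convexity,

$$
\frac\nu{\rho a}\le\frac\rho\nu+\sum_j\frac{h_j}\nu\max(1,y_j/\rho)\prec1 .
$$

*Part 4.* The bound on $\|F\|_F$ follows from part 2. Apply the second inequality in (A4), with $Q$ equal to the matrix $M$ formed from $\nu-2l$ rows. With part 3, this gives $\|M\|\prec\nu/(\rho D)$.

If $d_2\ge\nu/2$, then $1/D\le2\sigma^2$. The claims follow from $\operatorname{tr}M^b\le a\|M\|^{b-1}$ for $b=2,3$ and from $\sigma\le\eta$. If $d_2<\nu/2$, then $\rho\|M\|\prec1$. Since $M\le\Gamma^{-1}$,

$$
\lambda_j(M)\le\min(\|M\|,1/g_j)\le2\max(1,\rho\|M\|)\,h_j/\rho .
$$

Thus $\operatorname{tr}M^b\prec d_b/\rho^b$ for $b=2,3$, which again gives the claims.

*Part 5.* The bound on $M$ follows from $\|M\|\prec\nu/(\rho D)$ and $\|M\|^3\le\operatorname{tr}M^3$. For $F$, split the rows of $Z$ into at most $C\nu/D$ blocks of at most $l$ rows each. Let $G$ be one block, $R_G$ the corresponding principal submatrix of $R$, and $M_-$ the matrix $M$ formed without $G$. The corresponding block of $F$ is $GM=R_GGM_-$. By (A2) and $\sigma\le\sqrt D\omega$, we have $\|GM_-\|\prec\sqrt D\,\nu\omega/\rho$.

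To bound $R_G$, replace $R$ by $ORO^T$, where $O$ is an independent Haar orthogonal matrix, and condition on $R$. For a fixed unit vector $u$, independence of the length and direction of a Gaussian vector gives

$$
\|u^TORO^Tu\|_l\le\|g^TRg\|_l/\nu\le C(r+l\|R\|)/\nu .
$$

Taking a maximum over a $1/4$-net with at most $9^l$ points costs only a constant in $L^l$. Hence $\|R_G\|\prec\rho/\nu$ and $\|GM\|^2\prec D\omega^2$. Summing over the blocks completes the proof. □

In the next lemma, unprimed and primed symbols refer to any two scales from $\{k_1,k_2\}$, possibly equal. Put $f=\langle F,F'\rangle$, $R^\circ=R-(r/\nu)\mathrm I$, and

$$
\Xi_1=\nu-ra,\qquad\Xi_2=\langle R^\circ,R'^\circ\rangle-rf/a',\qquad\Xi_3=af-r'\langle M,M'\rangle .
$$

**Lemma A3.** *We have $\|R^\circ\|_F\prec\rho\sigma$, and*

$$
\Xi_1\prec\epsilon\nu\sigma,\qquad\Xi_2\prec\tau\epsilon\rho^2\sigma^2,\qquad\Xi_3\prec\tau\epsilon\nu^2\sigma^2/\rho,
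$$

$$
|\mathrm E\Xi_1|\le C\nu\sigma^2,\qquad|\mathrm E\Xi_2|\le C\rho^2\sigma^2/D,\qquad|\mathrm E\Xi_3|\le C\nu^2\sigma^2/(\rho D).
$$

*Moreover,*

$$
f-\frac{\operatorname{tr}HH'}{\nu-\operatorname{tr}HH'}\prec\epsilon\nu\sigma^2. \tag{A10}
$$

**Proof.** Suppose that $\mathcal S(V)=\Xi+\mathcal E$. Then $\mathrm E\Xi=-\mathrm E\mathcal E$. For even $q$, (A5) with $\phi=\Xi^{q-1}$ and Hölder's inequality give

$$
\|\Xi\|_q^2\le\|\mathcal E\|_q\|\Xi\|_q+q\,\big\|\|V\|_F\|\nabla\Xi\|_F\big\|_{q/2}. \tag{A11}
$$

We use $\sigma\le D^{-1/2}\le\tau\le C$ and $\omega^2\le\tau\sigma/D$. By (A6) and Lemma A2, the gradients that we need are as follows.

| Function | Gradient | Bound ($\prec$) on its Frobenius norm |
|---|---|---|
| $r$ | $-2RF$ | $\rho\sqrt\nu\sigma/D$ |
| $a$ | $-2FM$ | $\nu^{3/2}\sigma/(\rho D)$ |
| $f$ | $RF'M+R'FM'-FF'^TF-F'F^TF'$ | $\tau\nu^{3/2}\sigma^2/D$ |
| $\langle M,M'\rangle$ | $-2FM'M-2F'MM'$ | $\tau\nu^{5/2}\sigma^2/(\rho^2D)$ |

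For $\Xi_1$, take $V=F$. Then $\mathcal S(V)=\Xi_1+\|F\|_F^2$. Thus $\mathcal E\prec\nu\sigma^2$ and $\|V\|_F\|\nabla\Xi_1\|_F\prec\nu^2\sigma^2/D$, and (A11) gives the claim.

For $\Xi_3$, take $V=F'M$. Then $\mathcal S(V)=\Xi_3+\langle F'M,F+F'\rangle$, and

$$
\mathcal E\prec\frac{\nu^2\sigma^2}{\rho D},\qquad\|V\|_F\prec\frac{\tau\nu^{3/2}\sigma^2}\rho,\qquad\|\nabla\Xi_3\|_F\prec\frac{\tau\nu^{5/2}\sigma^2}{\rho D}.
$$

Again (A11) gives the claim.

For $\Xi_2$, take $V=-R^\circ F'/a'$. Now $\mathcal S(V)=\Xi_2+\mathcal E$, where

$$
\mathcal E=-\frac{\langle R^\circ F',F'\rangle+(1-2/\nu)\langle RF,F'\rangle}{a'}-\frac{\langle\nabla a',R^\circ F'\rangle}{a'^2}\prec\frac{\rho^2\sigma^2}D,
$$

because $\|R^\circ\|\le\|R\|$. The gradient of $\langle R^\circ,R'^\circ\rangle$ is $-2RR'^\circ F-2R'R^\circ F'$. With $\Omega=\rho\sigma+\|R^\circ\|_F+\|R'^\circ\|_F$, we obtain

$$
\|V\|_F/\Omega\prec\tau\rho\sigma/\sqrt\nu,\qquad\|\nabla\Xi_2\|_F/\Omega\prec\tau\rho\sqrt\nu\sigma/D .
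$$

First let the two scales be equal. Then $\|\Omega^2\|_q\le C(\|\Xi_2\|_q+\rho^2\sigma^2)$. By (A11) and the Cauchy–Schwarz inequality, $y=\|\Xi_2\|_q/(\rho\sigma)^2$ satisfies $y^2\le Cy/D+C\tau^2\epsilon^2(1+y)$. Hence $y\le C\tau\epsilon$. This also proves $\|R^\circ\|_F\prec\rho\sigma$. Therefore $\Omega\prec\rho\sigma$ for unequal scales too, and (A11) applies directly.

It remains to prove (A10). Let $u=\langle R,R'\rangle/(\rho\rho')\prec1/D$. The matrix $R^{(j)}R'^{(j)}$ has Frobenius norm $\prec\rho^2D^{-3/2}$. Its operator norm, and the difference between its trace and $\langle R,R'\rangle$, are both $\prec\rho^2/D^2$. By (A2), (A9) and Lemma A2,

$$
F_j^TF_j'=h_jh_j'(u+e_j),\qquad e_j\prec\epsilon/D. \tag{A12}
$$

On the other hand, $\sum_jg_jF_j^TF_j'=\operatorname{tr}R(\mathrm I-R')=r-\rho\rho'u$, and $g_jh_j=\rho(1-h_j)$. Thus

$$
\rho'u+\sum_j(1-h_j)h_j'(u+e_j)=r/\rho .
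$$

Since $\rho'+\sum_j(1-h_j)h_j'=\nu-\operatorname{tr}HH'\asymp D$, we obtain $u-1/(\nu-\operatorname{tr}HH')\prec\epsilon/D$. Summing (A12) over $j$ proves (A10). □

**Proof of Lemma 2.** We have $\hat L_0-L_0=-\sum_ib_i\ln(r_ia_i/\nu)$. Use $|\ln y-(y-1)|\le(y-1)^2/y$ with $y=1-\Xi_1/\nu$, and note that $1/y\prec1$. Both claims on $\hat L_0$ follow from Lemma A3 and $v\asymp b_1\sigma$.

The coefficients of $2b_ib_{i'}$ in $\hat v^2$ and $s^2$ are, respectively,

$$
\frac{\langle R^\circ,R'^\circ\rangle}{rr'}=\frac f{r'a'}+\frac{\Xi_2}{rr'},\qquad\frac{\langle M,M'\rangle}{aa'}=\frac f{r'a'}-\frac{\Xi_3}{r'aa'}.
$$

Lemma A3 gives the two remaining moment bounds. For the mean of $\hat v^2-s^2$, replace each $r$ and $a$ in the denominators of $\Xi_2$ and $\Xi_3$ by the corresponding $\rho$ and $\nu/\rho$. The relative error is $\prec\epsilon$, so the expectations change by $O(\sigma^2/D)$. The bounds on $\mathrm E\Xi_2$ and $\mathrm E\Xi_3$ finish the proof. □

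Put

$$
W=s^{-1}\sum_ib_iU_i,\qquad J=s^{-1}\sum_ib_i\ln(1+U_i).
$$

The next lemma treats $J$ for fixed $S$, by Cramér's method of exponential tilting [22].

**Lemma A4.** *Fix $S$ such that $\|N_i\|_F\le C_1\sigma$, $\operatorname{tr}N_i^3\le C_1\eta\sigma^3$ and $s\ge b_1\sigma/C_1$. Then, with constants depending only on $C_1$,*

$$
\Pr(\pm J>x\mid S)=\bar\Phi(x)\{1+O((1+|x|)^3\eta)\},\qquad-1\le x\le c\eta^{-1/3}.
$$

**Proof.** We may assume that $\eta$ is small. It suffices to treat $x\ge0$ and the plus sign. The argument is the same for $-J$ and for non-strict inequalities, and negative $x$ then follows by taking complements.

For symmetric $Q$ with $\|Q\|\le1/4$,

$$
\ln\mathrm E\exp(\xi^TQ\xi-\operatorname{tr}Q)=\|Q\|_F^2+O(\operatorname{tr}|Q|^3). \tag{A13}
$$

Under the corresponding tilted law, $\xi\sim N(0,(\mathrm I-2Q)^{-1})$.

*Step 1: the tail of $W$.* After a rotation, $W=\sum_jw_j(\xi_j^2-1)$, with $\sum w_j^2=1/2$ and $\sum|w_j|^3\le C\eta$. Tilt by $e^{xW}$. The summands remain independent, and $W$ has mean $x+O(x^2\eta)$, variance $1+O(x\eta)$ and Lyapunov ratio $O(\eta)$. By the Berry–Esseen theorem, the tilted law of $W-x$ is within Kolmogorov distance $C(1+x)^2\eta$ of $N(0,1)$.

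The function $e^{-xy}1\{y>0\}$ has total variation at most two, and $e^{x^2/2}\bar\Phi(x)\ge c/(1+x)$. Writing $\tilde{\mathrm E}$ for the tilted expectation, we obtain

$$
\Pr(W>x)=e^{-x^2/2+O(x^3\eta)}\,\tilde{\mathrm E}\big[e^{-x(W-x)}1\{W>x\}\big]=\bar\Phi(x)\{1+O((1+x)^3\eta)\}. \tag{A14}
$$

*Step 2: a joint bound.* Let $U_*=\max_i|U_i|$. We claim that, for $y\ge0$ and $0<u\le C/(1+x)$,

$$
\Pr\{|W-x|\le u,\ U_*\ge y(1+x)\sigma\}\le Cu\,e^{-x^2/2-y}. \tag{A15}
$$

For each $i$ and each sign, tilt by the exponential of $xW\pm U_i/\{(1+x)\sigma\}$. Its matrix $Q$ satisfies $\|Q\|_F^2\le x^2/2+C$ and $\operatorname{tr}|Q|^3\le C(1+x)^3\eta\le1/64$. On the corresponding part of the event, the exponent is at least $x^2+y-C$. By (A13), it suffices to show that $W$ has a bounded density under the tilted law.

Under that law, $W$ is a constant plus a weighted sum of independent $\chi_1^2$ variables. The weights satisfy $\sum\tilde w_j^2\ge2/9$ and $\max\tilde w_j^2\le C\eta^{2/3}\le\frac14\sum\tilde w_j^2$. By concavity of the logarithm, its characteristic function has modulus

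$$
\prod_j(1+4t^2\tilde w_j^2)^{-1/4}\le(1+2t^2/9)^{-1}.
$$

This is integrable, which proves (A15).

*Step 3: the logarithms.* Take $q=x^2+\ln(1/\eta)$. Since $\sqrt q\|N_i\|\le C\sigma$, (A2) gives $U_*\le C\sqrt q\sigma\le1/2$ outside an event of probability at most $2\eta e^{-x^2}$. When this bound holds, $\sigma\le\eta$ gives

$$
|J-W|\le CU_*^2/\sigma\le Cq\sigma\le C/(1+x).
$$

Split according to the integer part $y$ of $U_*/\{(1+x)\sigma\}$ and apply (A15). We obtain

$$
|\Pr(J>x)-\Pr(W>x)|\le2\eta e^{-x^2}+C(1+x)^2\sigma e^{-x^2/2}\sum_{y\ge0}(y+1)^2e^{-y}\le C(1+x)^3\eta\bar\Phi(x).
$$

Together with (A14), this proves the lemma. □

**Proof of Theorem 1.** *Part 1.* We may assume that $\eta$ and $1/n$ are small, since otherwise $x$ is bounded and the claims hold with a large $C$. Then $D$ is large. In the stated range, $x\tau\le C$, and $x^2/D$ is as small as we wish if $c$ is small.

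Apply Markov's inequality with $q=c_0D$, for a small $c_0$, to the bounds of Lemmas 2 and A2. This gives an event $\mathcal G$, determined by $S$, with $\Pr(\mathcal G^c)\le Ce^{-c_0D}$. On $\mathcal G$, the hypotheses of Lemma A4 hold, $s/v$ and $\hat v/v$ lie in $[1/2,2]$, and

$$
\zeta=\frac{\hat L_0-L_0}s+x\,\frac{\hat v^2-s^2}{s(\hat v+s)}
$$

satisfies $|\zeta|\le1$. On this event, $T>x$ if and only if $J>x+\zeta$. Hence

$$
\Pr(T>x)=\{1+O((1+x)^3\eta)\}\,\mathrm E[\bar\Phi(x+\zeta)1_{\mathcal G}]+O(e^{-c_0D}). \tag{A16}
$$

By Lemma 2, $\|\zeta1_{\mathcal G}\|_q\le C\sqrt{q/D}$ for $2\le q\le cD$. The same bound holds for larger $q$ because $|\zeta|\le1$ on $\mathcal G$. Since $x^2\le D$, it follows that $\mathrm E[\zeta^2e^{x|\zeta|}1_{\mathcal G}]\le C/D$.

Replacing the two denominators in $\zeta$ by $v$ and $2v^2$ changes $\mathrm E[\zeta1_{\mathcal G}]$ by $O(1/D)$. Removing the indicator afterwards costs $O(e^{-c_0D/2})$. The bounds on the means in Lemma 2 therefore give

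$$
|\mathrm E[\zeta1_{\mathcal G}]|\le C\{\sigma+(1+x)/D\}.
$$

For $|\zeta|\le1$, Taylor's formula and $\Phi'(x)\le C(1+x)\bar\Phi(x)$ give

$$
|\bar\Phi(x+\zeta)-\bar\Phi(x)+\Phi'(x)\zeta|\le C(1+x)^2\bar\Phi(x)\zeta^2e^{x|\zeta|}.
$$

Thus the expectation in (A16) equals $\bar\Phi(x)[1+O\{(1+x)\sigma+(1+x)^2/D\}]$. Also, $e^{-c_0D}\le C\bar\Phi(x)/D$ once $x^2\le c_0D$. Since $\sigma\le\eta$ and $1/D\le1/\nu+\eta^2$, this proves (8) for $T$. The proof for $-T$ is the same, with the sign of the first term of $\zeta$ reversed.

Let $x_0=c\min(\eta^{-1/3},n^{1/2})$. For $|x|\le x_0$, (9) follows from (8). Beyond $x_0$, the tails of both laws are at most $C\bar\Phi(x_0)\le C(\eta+1/n)$.

*Part 2.* Sufficiency follows from (9). If $D\to\infty$, then $\sigma\to0$ and $U_i=O_P(\sigma)$. By (6) and Lemma 2,

$$
T=W+o_P(1)=O_P(1)\qquad\text{under }H_0. \tag{A17}
$$

By (A9) and Lemma A2,

$$
\mathrm EM_{jj'}^2\le Ch_j^2h_{j'}^2/(\rho^2D),\qquad j\ne j'. \tag{A18}
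$$

Suppose that $\eta$ is bounded away from zero along a subsequence. By Lemma 1, $d_2=O(1)$ there, so $D\sim\nu$ and

$$
\mathrm E\|\rho_iM_i-H_i\|_F^2\le C(d_2+d_2^2)/D=o(d_2).
$$

Hence $T=\sum_jw_j(\xi_j^2-1)+o_P(1)$, where the $w_j$ are now the diagonal entries of $\sum_ib_iH_i/(\nu v)$. By (5), $w_j\asymp h_j/\sqrt{d_2}$. The largest weight is thus bounded above, and it is bounded below by $cd_3/d_2^{3/2}\asymp\eta$. Every limit law along this subsequence therefore has a nondegenerate scaled $\chi_1^2$ convolution factor. By Cramér's decomposition theorem, it is not normal. □

**Proof of Theorem 2.** Consider any sequence of mean differences. Changing the signs of the columns of $Z$ shows that the entries $M_{jj'}$ with $j<j'$ are orthogonal in $L^2$, and that $\mathrm EM^2$ is diagonal. Put $\pi_i=\vartheta^TH_i\vartheta/\nu$. By (A18) and Lemma A2,

$$
\vartheta^TN_i\vartheta=\pi_i\{1+O_P(D^{-1/2})\},\qquad\|N_i\vartheta\|^2=O_P(\sigma^2\,\vartheta^TH_i^2\vartheta/d_2). \tag{A19}
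$$

We also have $\|N_i\vartheta\|^2\le\|N_i\|\,\vartheta^TN_i\vartheta=o_P(\sigma\pi_i)$. Therefore (6) becomes

$$
L-L_0=\sum_ib_i\ln\{1+U_i+\pi_i+o_P(\sigma+\pi_i)\}.
$$

By (5), $\Delta\asymp\pi_1/\sigma$. Passing to subsequences, we may assume that $\Delta$ is bounded or tends to infinity.

If $\Delta$ is bounded, then $T=W+\Delta+o_P(1)$. The law of $W$ does not depend on $\delta$, and it converges to $N(0,1)$ by (9) and (A17).

If $\Delta\to\infty$, then $L-L_0=\sum_ib_i\ln(1+\pi_i)+o_P\{b_1\min(1,\pi_1)\}$. Since $b_1+b_2=n$ and $\pi_2\le\pi_1$, condition (5) gives

$$
\sum_ib_i\ln(1+\pi_i)=\int_0^1\frac{b_1\pi_1+b_2\pi_2+un\pi_1\pi_2}{(1+u\pi_1)(1+u\pi_2)}\,du\ge\frac{\kappa b_1\pi_1}{1+\pi_1}.
$$

As $\min(1,\pi_1)/\sigma\to\infty$, we have $T\to\infty$ in probability. The power formula holds in both cases. □

**Proof of Theorem 3.** *Part 1.* Put $u_i=1-r_i/\nu$ and $\psi(u)=-\ln(1-u)-u$. Since $\operatorname{tr}(BS_n)=\sum_ib_iu_i$, the common numerator of the two statistics is

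$$
L-\operatorname{tr}(BS_n)=L-\hat L_0+\sum_ib_i\psi(u_i). \tag{A20}
$$

Their denominators are $\sqrt2\|\sum_ib_iM_i\|_F$ and $\sqrt2\|\sum_ib_iR_i^\circ\|_F/\nu$. If $D\to\infty$, Lemma A2 gives $u_i=\{1+o_P(1)\}\operatorname{tr}H_i/\nu$.

We have $H_2\le\bar H\le(\nu/\rho_2)H_2$ and $\operatorname{tr}\bar H^2\le\operatorname{tr}\bar H$. Hence (10) implies $d_1\le\operatorname{tr}\bar H=o(n^{2/3})$. By passing to subsequences, it suffices to prove the equivalence in the first case below and to exclude convergence to $N(0,1)$ in the other two.

*Case 1: $d_1/\nu\to0$.* Here $\rho_i\sim D\sim\nu$. Also,

$$
\{\lambda_1(H_2)/\sqrt{d_2}\}^3\le d_3/d_2^{3/2}\le\lambda_1(H_2)/\sqrt{d_2}.
$$

Thus (10) is equivalent to $\eta\to0$ together with $d_1^2/(\nu\sqrt{d_2})\to0$.

Both $a_i$ and $r_i/\nu$ tend to one in probability. By Lemmas 2, A2 and A3, both denominators are $v\{1+o_P(1)\}$. By (5), (A17) and (A20), each statistic equals

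$$
T+\beta\{1+o_P(1)\}+o_P(1),\qquad\beta=\frac{\sum_ib_i(\operatorname{tr}H_i)^2}{2\nu^2v}\asymp\frac{d_1^2}{\nu\sqrt{d_2}}.
$$

Sufficiency of (10) now follows from Theorem 1.

Conversely, suppose that one of the statistics converges to $N(0,1)$. Since $T$ is tight, $\beta$ is bounded. Along any subsequence on which $\beta\to\beta_0$, we have $T\xrightarrow{d}N(-\beta_0,1)$. Part 2 of Theorem 1 forces $\eta\to0$ and $\beta_0=0$. Hence (10) holds.

*Case 2: $d_1/\nu$ is bounded away from zero and $D\to\infty$.* We have $u_2\le u_1$, and $|b_2|u_2\le(1-\kappa/2)b_1u_1$ with probability tending to one. Since $\psi(u)/u$ is increasing, the sum in (A20) is then at least $\kappa b_1\psi(u_1)/2$. Here $u_1$ is bounded away from zero in probability, while $L-\hat L_0=O_P(b_1\sigma)=o_P(b_1)$. The numerator is therefore positive with probability tending to one, which excludes the limit $N(0,1)$.

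*Case 3: $D$ is bounded.* Then $\lambda_1(H_2)\ge d_2/\nu\to1$, so (5) implies $n=b_1+b_2\ge\kappa b_1/2$ eventually. Since $\rho_2\le D$, there is a scale $t\le k$ at which $\rho=\sqrt\nu$. The value of $D$ at that scale is at least $\sqrt\nu$, so Lemma A2 gives

$$
1+z^T(t^{-1}\mathrm I_p+S)^{-1}z=\sqrt\nu\{1+o_P(1)\}.
$$

By monotonicity in the scale, $A_1\ge A_2\to\infty$ in probability. Hence $L/b_1\ge(\kappa/2)\ln(1+A_2)\to\infty$, while $\operatorname{tr}(BS_n)\le b_1$. Again the numerator is positive with probability tending to one.

*Part 2.* We are in Case 1, and $\sigma\sim\sqrt{d_2}/\nu$. By (10), (11) and (A19),

$$
(d_1/\nu)^2=o(\sigma),\qquad\pi_i^2=o(\sigma),\qquad\xi^TN_i\vartheta=o_P(\sigma).
$$

Expanding (6) gives $L=L_0+sW+\sum_ib_i\vartheta^TN_i\vartheta+o_P(v)$. The last sum differs from $\theta^TB\theta=\sum_ib_ia_i\vartheta^TN_i\vartheta$ by $O_P(b_1\pi_1d_1/\nu)=o_P(v)$. By Lemma 2 and Case 1, $L_0-\operatorname{tr}(BS_n)=o_P(v)$ and the denominator is $v\{1+o_P(1)\}$. These facts involve only $S$, so they hold under the alternative as well. Since $W\xrightarrow{d}N(0,1)$, the result follows. □

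**Proof of Proposition 1.** For fixed $n$, the limits taken below have continuous distribution functions, so the distribution functions converge uniformly. It therefore suffices to prove the claims for the limits and then choose $k$, and in part 2 also $p$, by a diagonal argument.

*Part 1.* As $k\to\infty$, we have $H_i\to\mathrm I_p$, $r_i\to\nu-p$ and $A_i\to z^TS^{-1}z$. In the limit, $D=\nu-p$ and $\eta=1/(\sigma D)=(1/p+1/D)^{1/2}$. The variable $(1+z^TS^{-1}z)^{-1}$ has the $\mathrm{Beta}((D+1)/2,p/2)$ distribution. Since $p$ is even, the limit of $T$ has the law of

$$
\frac1{\sqrt2\sigma}\Big\{\sum_{j=1}^{p/2}\frac{\chi^2_{2,j}}{D+2j-1}-\ln\frac\nu D\Big\},
$$

with independent chi-square variables. The weights are positive and at most $\eta$. By the midpoint rule, the mean is $O(1/D)$, the variance is $1+O(1/D)$, and the third cumulant is positive and of order $\eta$. Thus, for complex $u$ with $|u|\le c/\eta$,

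$$
\ln\mathrm Ee^{uT}=u^2/2+\varsigma u^3+O\{\eta^2(1+|u|^4)\},\qquad c\eta\le\varsigma\le C\eta .
$$

For $t\in[1,2]$, this gives $\mathrm Ee^{\mathrm itT}-e^{-t^2/2}=-\mathrm i\varsigma t^3e^{-t^2/2}+O(\eta^2)$. Integrate against a fixed smooth probability density supported in $[1,2]$. Its Fourier transform has bounded variation, so the Kolmogorov distance is at least $c\eta$.

Next tilt by $e^{xT}$, with $x=c'\eta^{-1/3}$. The tilted law of $T-x$ is within $O(\eta)=o(1/x)$ of a normal law with mean $o(1)$ and variance $1+o(1)$. The tilted expectation of $e^{-x(T-x)}1\{T>x\}$ is therefore $\{1+o(1)\}/(\sqrt{2\pi}x)$. As in (A14), $\Pr(T>x)/\bar\Phi(x)=\exp\{\varsigma x^3+o(1)\}$, and $\varsigma x^3$ is bounded away from zero.

*Part 2.* Let $k\to0$ as in (12), so that $\eta\to p^{-1/2}$, and then let $p\to\infty$. The matrix $(ZZ^T-p\mathrm I)/\sqrt p$ converges in law to a symmetric Gaussian matrix with diagonal variance two and off-diagonal variance one. Its trace is independent of its traceless part. The squared Frobenius norm of the latter is $2\chi^2_{\nu_*}$, where $\nu_*=\nu(\nu+1)/2-1$. Hence $T$ converges to $\sqrt{1+1/\nu_*}$ times a Student variable with $\nu_*$ degrees of freedom; Student limits of this kind appear in [23].

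The tail of this limit at $x>0$ is at least $\mathrm E\bar\Phi\big(x\sqrt{\chi^2_{\nu_*}/\nu_*}\big)$. As $n\to\infty$, $n\big(\sqrt{\chi^2_{\nu_*}/\nu_*}-1\big)$ converges in law to a standard normal variable $g$. At $x=c'\sqrt n$, Fatou's lemma shows that the lower limit of the tail ratio is at least $\mathrm Ee^{-c'^2g}=e^{c'^4/2}>1$. □

## References

1. He, Y.; Meng, B.; Zeng, Z.; Xu, G. On the phase transition of Wilks' phenomenon. *Biometrika* **2021**, *108*, 741–748.
2. Aitkin, M. Posterior Bayes factors. *J. R. Stat. Soc. Ser. B* **1991**, *53*, 111–128.
3. Jiang, Y.; Xu, X. A two-sample test of high dimensional means based on posterior Bayes factor. *Mathematics* **2022**, *10*, 1741.
4. Bai, Z.; Saranadasa, H. Effect of high dimension: By an example of a two sample problem. *Stat. Sin.* **1996**, *6*, 311–329.
5. Chen, S.X.; Qin, Y.L. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Stat.* **2010**, *38*, 808–835.
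6. Wang, R.; Xu, W. An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *arXiv* **2021**, arXiv:2108.01860.
7. Wang, P. Two-sample Behrens–Fisher problems for high-dimensional data: Noncentral normal-reference inference. *arXiv* **2026**, arXiv:2611.14598.
8. Zoh, R.S.; Sarkar, A.; Carroll, R.J.; Mallick, B.K. A powerful Bayesian test for equality of means in high dimensions. *J. Am. Stat. Assoc.* **2018**, *113*, 1733–1741.
9. Chen, L.S.; Paul, D.; Prentice, R.L.; Wang, P. A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Am. Stat. Assoc.* **2011**, *106*, 1345–1360.
10. Li, H.; Aue, A.; Paul, D.; Peng, J.; Wang, P. An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Stat.* **2020**, *48*, 1815–1847.
11. Feng, L.; Zhou, L.; Wang, X. Elliptical regularized Hotelling testing for high dimensional data. *arXiv* **2026**, arXiv:2606.25942.
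12. Cheng, C.; Montanari, A. Dimension free ridge regression. *Ann. Stat.* **2024**, *52*, 2879–2912.
13. Misiakiewicz, T.; Saeed, B. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. *arXiv* **2024**, arXiv:2403.08938.
14. Stark, T.; Dörnemann, N. Quantitative resolvent calculus for sample covariance matrices. *arXiv* **2026**, arXiv:2610.33087.
15. Liu, W.; Shao, Q.-M. A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. *Ann. Stat.* **2013**, *41*, 296–322.
16. Liu, S.-H.; Shao, Q.-M.; Shi, H.; Xu, J.-Y. Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. *arXiv* **2026**, arXiv:2611.08074.
17. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
18. Halko, N.; Martinsson, P.G.; Tropp, J.A. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* **2011**, *53*, 217–288.
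19. Pastur, L.; Shcherbina, M. *Eigenvalue Distribution of Large Random Matrices*; American Mathematical Society: Providence, RI, USA, 2011.
20. Chatterjee, S. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields* **2007**, *138*, 305–321.
21. Bellec, P.C.; Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Stat.* **2021**, *49*, 1864–1903.
22. Petrov, V.V. *Sums of Independent Random Variables*; Springer: Berlin, Germany, 1975.
23. Li, J. Finite sample $t$-tests for high-dimensional means. *arXiv* **2022**, arXiv:2203.08786.
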